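# Kernel Stein Estimation on Compact Lie Groups: Cube-Root Asymptotics and Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum kernel Stein discrepancy estimator (MKSDE) fits an unnormalized family on a Lie group to a density $q$ that need not belong to the family. Qu, Fan and Vemuri proved a central limit theorem (CLT) for it under smoothness in the parameter. We determine when that theorem extends to the Riemannian normal family, whose score is discontinuous on the cut locus. Let $G$ be compact and connected with a bi-invariant metric, let the kernel be $C^2$ and universal, and let $q$ be positive and $C^1$ with a unique, nondegenerate best approximator. If $G$ is simply connected, the CLT holds. Otherwise, as on $\mathrm{SO}(N)$, the error multiplied by $n^{1/3}$ converges to the minimizer of a Gaussian field with quadratic drift. When $\dim G\ge2$, this limit is almost surely nonzero for an open dense set of such $q$. On groups that are not simply connected, $n^{-1/3}$ is also the minimax rate for estimating the best approximator from samples, over Lipschitz densities near any member of the family. On $\mathrm{SO}(3)$, we show that stationary points of the empirical loss are generically inconsistent near the family. We also give an example in which maximum likelihood and the MKSDE estimate the same rotation, at rates $n^{-1/2}$ and $n^{-1/3}$ respectively.

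## I. Introduction (Motivation and Earlier Work)

Most parametric families on Lie groups have normalizing constants that are hard to compute. Qu, Fan and Vemuri [1] avoid these constants with a kernel Stein discrepancy (KSD) built from left-invariant vector fields. They treat fitting as an approximation problem. The density $q$ need not lie in the family $\{p_\theta\}$, and the target is the parameter $\theta_0$ minimizing $\mathrm{KSD}(p_\theta,q)$. Their Theorem 8 shows that the MKSDE is asymptotically normal around $\theta_0$ at rate $n^{-1/2}$.

One of their main examples on $\mathrm{SO}(N)$ is the Riemannian normal family. Its score contains a matrix logarithm, which jumps when a rotation angle passes through $\pi$. Assumption (A1) of their CLT, which requires the Stein kernel to be continuous and twice differentiable in $\theta$, therefore fails. Since the jumps occupy a null set, one might expect that a more careful proof would recover the CLT. We show that this depends on the fundamental group. On $\mathrm{SO}(N)$, no fixed $C^2$ universal kernel recovers it.

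### Contributions and Organization

All results concern the Riemannian normal family on a compact connected Lie group with a bi-invariant metric. The precise conditions on $q$ are given in Section III.

1. **A dichotomy.** For nondegenerate $q$, the CLT holds on simply connected groups (Theorem 4). On all other groups there is a cube-root limit law (Theorem 5). In dimension at least two, it is nontrivial and non-Gaussian for an open dense set of nondegenerate $q$ (Theorem 2).
2. **A lower bound for all estimators.** If $G$ is not simply connected, the minimax rate for $\theta_0$ over Lipschitz densities near the family is $n^{-1/3}$, and the MKSDE attains it. For smooth kernels and $C^\beta$ densities, with $\beta\ge2$ an integer, the rate is $n^{-\beta/(2\beta+1)}$ (Theorem 6).
3. **Consequences on $\mathrm{SO}(3)$.** For generic $C^1$ densities near the family, the empirical loss has no stationary point near $\theta_0$, with probability tending to one (Proposition 1). The MKSDE can also converge more slowly than the maximum likelihood estimator (MLE) when both target the same rotation (Example 1).

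Section II gives background and discusses the closest earlier work. Section III studies the population loss, Section IV the estimator, and Section V the group $\mathrm{SO}(N)$. Section VI concludes. The longer proofs are in the Appendix.

## II. Background

### A. Compact Lie groups

Throughout, $G$ is a compact connected Lie group of dimension $d\ge1$ with a bi-invariant metric. Its Lie algebra is $\mathfrak g$, its volume measure is $\mu$, and $\sigma$ denotes $(d-1)$-dimensional area. We identify vector fields with $\mathfrak g$-valued functions by left translation. Constants $c,C>0$ may change from line to line.

Let $\mathcal C$ be the cut locus of the identity $e$, and put $\rho(y)=\frac12\operatorname{dist}(e,y)^2$. Let $\operatorname{Log}y$ be a shortest logarithm of $y$, with any Borel choice on $\mathcal C$. Off $\mathcal C$ we have $\nabla\rho=\operatorname{Log}$.

We use the following standard facts [13], [14]. Let $\mathfrak t$ be the Lie algebra of a maximal torus and $\mathbb L=\ker(\exp|_{\mathfrak t})$. Normalize the roots $\alpha$ so that the nonzero eigenvalues of $\operatorname{ad}H$ are among the numbers $i\alpha(H)$.

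- The hyperplanes $\{\alpha=2\pi j\}$, $j\in\mathbb Z$, are called *singular*. A conjugate of $\exp H$ is *regular* if $H$ lies on none of them. In that case every logarithm of $\exp H$ lies in $\mathfrak t$ and is a noncritical point of $\exp$.
- The vectors $4\pi\alpha/|\alpha|^2$ generate a subgroup $\mathbb L_0\subset\mathbb L$, and $\pi_1(G)\cong\mathbb L/\mathbb L_0$. If the roots span $\mathfrak t^*$, then $\mathcal W=\{H:|\alpha(H)|\le2\pi\text{ for all }\alpha\}$ is a fundamental domain of $\mathbb L_0$.
- Let $\mathcal V$ be the Voronoi cell of $\mathbb L$ at $0$. Then $\mathcal C$ consists of the conjugates of $\exp(\partial\mathcal V)$.
- By Weyl's formula, class functions are integrated over $\mathcal V$ against a multiple of $\prod_{\alpha>0}\sin^2(\alpha(H)/2)\,dH$.

### B. KSD and MKSDE

The Riemannian normal family and its score are

$$
p_\theta(x)\propto e^{-\varsigma\rho(m^{-1}x)},\qquad s_\theta(x)=-\varsigma\operatorname{Log}(m^{-1}x),\qquad \theta=(m,\varsigma)\in\Theta=G\times(0,\infty).
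$$

We give $\Theta$ the product metric. For $u=(t,v)\in\mathfrak g\times\mathbb R$, write $\theta\oplus u=(me^t,\varsigma+v)$, and let $\operatorname{Log}_\theta$ be the local inverse of this map.

As in [1], the kernel $k\in C^2(G\times G)$ is universal. Equivalently, the map $\lambda\mapsto\int k_x\,\lambda(dx)$ is injective on finite signed measures, where $k_x=k(x,\cdot)$. The map $x\mapsto k_x\in\mathcal H_k$ is $C^1$. We regard $\mathbb H=\mathcal H_k^d$ as a space of $C^1$ vector fields, so that $\langle g,k_xt\rangle_{\mathbb H}=\langle g(x),t\rangle$ for $t\in\mathfrak g$.

The Stein operator of [1] is

$$
\mathcal A_\theta g(x)=\operatorname{div}g(x)+\langle g(x),s_\theta(x)\rangle=\langle g,\Phi_\theta(x)\rangle_{\mathbb H},\qquad \Phi_\theta(x)=\nabla k_x+k_xs_\theta(x).
$$

For a continuous function $h$, set

$$
F(\theta;h)=\int\Phi_\theta h\,d\mu=a(h)-\varsigma\,b(m;h),\qquad b(m;h)=\int h(x)k_x\operatorname{Log}(m^{-1}x)\,\mu(dx).
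$$

Then $M(\theta)=M(\theta;q)=\|F(\theta;q)\|^2$ is the squared KSD.

Let $x_1,\dots,x_n$ be independent draws from a positive continuous density $w$. The weighted empirical loss of [1] is

$$
M_n(\theta)=\|F_n(\theta)\|^2,\qquad F_n(\theta)=\frac1n\sum_{i=1}^n\frac{q(x_i)}{w(x_i)}\Phi_\theta(x_i).
$$

The unweighted case is $w=q$. Since $M_n$ is discontinuous, we call any estimator $\hat\theta_n=(\hat m_n,\hat\varsigma_n)$ with $M_n(\hat\theta_n)\le\inf M_n+n^{-2}$ an MKSDE.

### C. Existing asymptotic results

The CLTs for Stein estimators in [1], [3] and [4] assume differentiability in the parameter. The framework of [1] is extended to Riemannian manifolds in [2].

The MKSDE is a generalized method of moments (GMM) estimator with Hilbert-valued moments. Correctly specified GMM estimators with discontinuous moments keep the root-$n$ rate [8]. Hong and Li [6] found that misspecification can reduce this rate to $n^{-1/3}$, using the cube-root theory of Kim and Pollard [5]. Their mechanism is the one behind Theorem 5. The simulations in [7] show apparently root-$n$ behaviour in some misspecified models, so it matters whether the cube-root limit is actually nonzero. We prove that it generically is, for every universal $C^2$ kernel.

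Our minimax theorem uses the two-point and smoothing methods known from maximum score estimation [9] and from the estimation of hypersurface integrals [10]. The new step is to show that $\theta_0$ depends on such an integral to first order.

For intrinsic Fréchet and Huber means, a cut locus of codimension one changes the asymptotic covariance, while the limit stays Gaussian under nondegeneracy conditions [11], [12]. Those losses are Lipschitz in the parameter. The geometric link between simple connectivity and cut loci is due to Crittenden and Sakai [14].

## III. KSD of the Riemannian normal family

### A. The jump of the score

Let $\mathcal J\subset\mathcal C$ be the set of regular elements with exactly two shortest logarithms, and put $\mathcal K=\mathcal C\setminus\mathcal J$. For $y\in\mathcal J$, let $J(y)$ be the difference of the two logarithms, and let $\nu=J/|J|$. The formulas below do not depend on the choice of sign. Put

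$$
\omega_\delta(y)=\min\Big\{1,\frac{\delta}{\operatorname{dist}(y,\mathcal C)}\Big\},\qquad
\kappa=\begin{cases}1&\text{if $G$ is simply connected,}\\ 1/2&\text{otherwise.}\end{cases}
$$

**Theorem 1 (Regularity of the logarithm).**

1. If $\operatorname{dist}(y,y')\le\delta$, then $|\operatorname{Log}y'-\operatorname{Log}y|\le C\omega_\delta(y)$. Moreover, $\|\omega_\delta\|_{L^2}\le C\delta^\kappa$.
2. The set $\mathcal J$ is nonempty exactly when $G$ is not simply connected. It is a smooth hypersurface of finite area with unit normal $\nu$, and $\mathcal K$ is closed.
3. For $t\in\mathfrak g$, the distribution $\Lambda_t=\frac{d}{d\lambda}\operatorname{Log}(e^{-\lambda t}\,\cdot\,)|_{\lambda=0}$ is a finite measure. On $G\setminus\mathcal K$,
$$
\Lambda_t=\Lambda_t^{\rm ac}\,\mu+J\langle t,\nu\rangle\,\sigma|_{\mathcal J},\tag{1}
$$
where the pointwise derivative $\Lambda_t^{\rm ac}$ is locally bounded on $G\setminus\mathcal K$.
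4. For continuous $g:G\to\mathfrak g$ and $\psi:G\to\mathbb R$, and for $t,t'\in\mathfrak g$,
$$
\lim_{\delta\downarrow0}\frac1\delta\int\big\langle g(y),\operatorname{Log}(e^{-\delta t}y)-\operatorname{Log}(e^{-\delta t'}y)\big\rangle^2\psi\,d\mu
=\int_{\mathcal J}\langle g,J\rangle^2\,|\langle t-t',\nu\rangle|\,\psi\,d\sigma.\tag{2}
$$

*Proof.* See Appendix A. ∎

Since every $g\in\mathbb H$ is $C^1$, the jump of $\mathcal A_\theta g$ across $m\mathcal J$ is $\pm\varsigma\langle g(my),J(y)\rangle$. Hence

$$
\mathcal A_\theta g\text{ is a.e. constant}\quad\Longrightarrow\quad\langle g(my),J(y)\rangle=0\ \text{ for all }y\in\mathcal J.\tag{3}
$$

Write $\|h\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant of $h$.

**Lemma 1.** For continuous $h$, the map $F(\cdot;h)$ is $C^1$, with derivative

$$
B(\theta;h)(t,v)=-\varsigma\int h(my)k_{my}\,\Lambda_t(dy)-v\,b(m;h).\tag{4}
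$$

For bounded $\varsigma$ and $\varsigma'$,

$$
\|F(\theta;h)\|\le C\|h\|_{L^1},\qquad \|B(\theta;h)\|\le C\|h\|_\infty,\qquad \|B(\theta;h)-B(\theta';h)\|\le C\|h\|_{\rm Lip}\operatorname{dist}(\theta,\theta').
$$

Also $\|b(\cdot;h)\|_{C^{\beta+1}}\le C\|h\|_{C^\beta}$ for $\beta=1$, and for every integer $\beta\ge1$ if $k$ is smooth.

*Proof.* We have $b(m;h)=\int h(my)k_{my}\operatorname{Log}y\,\mu(dy)$. For $h\in C^1$, formula (4) follows from the definition of $\Lambda_t$. It extends to continuous $h$ by uniform approximation. The remaining claims follow from (4), because $\Lambda_t$ is finite and $\Phi_\theta$ is bounded. ∎

### B. Nondegenerate and transversal densities

A positive $C^1$ density $q$ is *nondegenerate* if $M$ has a unique minimizer $\theta_0=(m_0,\varsigma_0)$ and $\Gamma=\frac12\operatorname{Hess}M(\theta_0)$ is positive definite. The Hessian condition is the analogue of (A5) in [1]. We write

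$$
f=F(\theta_0;q),\qquad B=B(\theta_0;q),\qquad\text{so that } B^\top f=0.
$$

The vector field $f$ is the Stein witness of the best approximator. We call $q$ *transversal* if $f$ is not everywhere tangent to $m_0\mathcal J$, that is, if $\langle f(m_0y),J(y)\rangle\ne0$ for some $y\in\mathcal J$. A sufficient condition is that the *flux*

$$
\mathbf j(q)=\int_{\mathcal J}\langle f(m_0y),J(y)\rangle\,\nu(y)\,q(m_0y)\,\sigma(dy)
$$

is nonzero.

**Theorem 2 (Genericity).** Suppose $G$ is not simply connected and $d\ge2$. The nondegenerate densities form an open subset of the $C^1$ densities. The transversal ones are open and dense in this subset.

*Proof.* See Appendix B. ∎

The next result shows that such densities occur arbitrarily close to the family. Fix $\theta_*\in\Theta$, put $p_*=p_{\theta_*}$, and fix $L>\|p_*\|_{\rm Lip}$. Define

$$
\mathcal Q_\varepsilon=\{\text{densities }q:\ \|q\|_{\rm Lip}<L,\ \|q-p_*\|_\infty<\varepsilon\}.
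$$

This set contains smooth densities, obtained by mollifying $p_*$.

**Theorem 3 (Densities near the family).** For all sufficiently small $\varepsilon>0$:

1. Every $q\in\mathcal Q_\varepsilon$ has a unique best approximator $\theta_0(q)$, which lies within $C\varepsilon$ of $\theta_*$. Uniformly in $q$ and $\theta\in\Theta$,
$$
M(\theta)-M(\theta_0)\ge c\operatorname{dist}(\theta,\theta_0)^2.
$$
In particular, every $q\in\mathcal Q_\varepsilon\cap C^1$ is nondegenerate.
2. Suppose $G$ is not simply connected. Then $\mathbf j$ is continuous on $\mathcal Q_\varepsilon$ in the supremum norm. There is a smooth $h_0$ with $\int h_0\,d\mu=0$ such that each line $\{q+\lambda h_0\}$ contains at most one member of $\mathcal Q_\varepsilon$ with zero flux.

*Proof.* See Appendix C. ∎

## IV. Minimum kernel Stein discrepancy estimator

### A. Asymptotic properties

Let $\dot s(x)$ be the derivative of $u\mapsto s_{\theta_0\oplus u}(x)$ at $0$. It exists for $x\notin m_0\mathcal C$.

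**Theorem 4 (CLT).** Suppose that one of the following holds:

- $G$ is simply connected and $q$ is nondegenerate;
- $q=p_{\theta_0}$, in which case $f=0$ and $\Gamma=B^\top B$.

Then

$$
\sqrt n\operatorname{Log}_{\theta_0}\hat\theta_n\xrightarrow{d}\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1}),\qquad
\Sigma=\operatorname{Cov}_{x\sim w}\Big[\frac{q(x)}{w(x)}\big(\dot s(x)^\top f(x)+B^\top\Phi_{\theta_0}(x)\big)\Big].
$$

*Proof.* See Appendix D. ∎

For the other groups, define a seminorm on $\mathfrak g$ by

$$
\gamma(t)=\varsigma_0^2\int_{\mathcal J}\langle f(m_0y),J(y)\rangle^2\,|\langle t,\nu(y)\rangle|\,\frac{q(m_0y)^2}{w(m_0y)}\,\sigma(dy).\tag{5}
$$

It is not identically zero exactly when $q$ is transversal.

**Theorem 5 (Cube-root limit).** Suppose $G$ is not simply connected and $q$ is nondegenerate. Let $W$ be the continuous centered Gaussian field on $\mathfrak g$ with $W(0)=0$ and $\operatorname{Var}(W(t)-W(t'))=\gamma(t-t')$. Then

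$$
n^{1/3}\operatorname{Log}_{\theta_0}\hat\theta_n\xrightarrow{d}U=\operatorname*{argmin}_{u=(t,v)}\{u^\top\Gamma u+2W(t)\},
$$

and the minimizer is almost surely unique.

If $q$ is transversal, then $U$ is not Gaussian and its $\mathfrak g$-component is almost surely nonzero. In particular, $\sqrt n\operatorname{dist}(\hat m_n,m_0)\to\infty$ in probability.

*Proof.* See Appendix D. ∎

Transversality does not involve $w$. No positive continuous importance density can therefore restore the root-$n$ rate.

### B. Minimax rates

Now suppose $q$ is unknown and the samples come from $q$. Take $\varepsilon$ as in Theorem 3 and put $\mathcal Q^1=\mathcal Q_\varepsilon$. For an integer $\beta\ge2$, assume $k$ is smooth, and put

$$
\mathcal Q^\beta=\{q\in\mathcal Q_\varepsilon:\|q\|_{C^\beta}\le A\},
$$

where $A$ is a sufficiently large constant.

For $\beta\ge2$, choose $K\in C_c^\infty(\mathfrak g)$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\beta-1$. The *smoothed MKSDE* replaces $\operatorname{Log}$ in $M_n$ by

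$$
\operatorname{Log}^\eta y=\int K(z)\operatorname{Log}(e^{-\eta z}y)\,dz,\qquad\eta=n^{-1/(2\beta+1)}.
$$

**Theorem 6 (Minimax rate).** Suppose $G$ is not simply connected, and let $r_n=n^{-\beta/(2\beta+1)}$.

1. There is $c>0$ such that, for all large $n$ and every estimator $\tilde m_n$,
$$
\sup_{q\in\mathcal Q^\beta}\mathbb P_q\{\operatorname{dist}(\tilde m_n,m_0(q))\ge c\,r_n\}\ge\tfrac14.
$$
2. Let $\tilde\theta_n$ be the MKSDE if $\beta=1$ and the smoothed MKSDE if $\beta\ge2$. Then
$$
\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{q\in\mathcal Q^\beta}\mathbb P_q\{\operatorname{dist}(\tilde\theta_n,\theta_0(q))\ge Tr_n\}=0.
$$

*Proof.* See Appendix E. ∎

## V. KSD and MKSDE on SO(N)

No $\mathrm{SO}(N)$ with $N\ge2$ is simply connected. Use the inner product $\operatorname{tr}(t^\top t')$. The set $\mathcal J$ consists of the regular rotations $Y$ whose $(-1)$-eigenspace is a plane. If $e_1,e_2$ is an orthonormal basis of that plane, then $J=2\pi(e_2e_1^\top-e_1e_2^\top)$, and (5) becomes

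$$
\gamma(t)=16\sqrt2\,\pi^2\varsigma_0^2\int_{\mathcal J}\big(e_2^\top f(m_0Y)e_1\big)^2\,|e_2^\top te_1|\,\frac{q(m_0Y)^2}{w(m_0Y)}\,\sigma(dY).
$$

On $\mathrm{SO}(3)$, the set $\mathcal J=\mathcal C$ consists of all rotations by $\pi$. Here $|\alpha|\le\pi$ on $\mathcal V$, so $\Lambda_t^{\rm ac}$ is bounded by Step 4 of Appendix A.

### A. Stationary points

When no closed form is available, [1] proposes gradient descent for computing the MKSDE. The pointwise gradient of $M_n$ misses the surface term in (1).

**Proposition 1.** Let $G=\mathrm{SO}(3)$, and let $q$ be nondegenerate with $\mathbf j(q)\ne0$. There are a fixed neighborhood $\mathcal U$ of $\theta_0$ and $c>0$ such that the following holds with probability tending to one. At every $\theta\in\mathcal U$ for which no sample lies on $m\mathcal C$, we have $|\nabla M_n(\theta)|\ge c$.

*Proof.* At such a point, the derivative of $M_n$ in direction $(t,0)$ is

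$$
-2\varsigma\Big\langle F_n(\theta),\ \frac1n\sum_i\frac{q(x_i)}{w(x_i)}k_{x_i}\Lambda_t^{\rm ac}(m^{-1}x_i)\Big\rangle.
$$

In both averages the summands are bounded, and at each $\theta$ they are continuous in $\theta$ for almost every $x_i$. By the uniform law of large numbers, this derivative converges uniformly near $\theta_0$ to a continuous function. By (1), (4) and $B^\top f=0$, the value of the limit at $\theta_0$ is $2\varsigma_0\langle\mathbf j(q),t\rangle$. Take $t=\mathbf j(q)$. ∎

So no sequence of zeros of the pointwise gradient is consistent. By Theorem 3, this applies to an open dense subset of $\mathcal Q_\varepsilon\cap C^1$.

### B. MKSDE vs. MLE

**Example 1.** On $\mathrm{SO}(3)$, take the kernel $k(X,Y)=\exp(\tau\operatorname{tr}X^\top Y)$ of [1], with any $\tau>0$. Let $\theta_*=(I,\varsigma_*)$, and sample from

$$
q=\tilde p+\lambda\varphi\in\mathcal Q_\varepsilon,\qquad\varphi(X)=X_{12}^2-X_{21}^2,\qquad\lambda\ne0.
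$$

Here $\tilde p$ is a smooth conjugation-invariant density, such as a mollification of $p_*$. For all but at most one $\varsigma_*>0$, and all sufficiently small $\varepsilon$:

- the MLE of $m$ is within $O_P(n^{-1/2})$ of $I$;
- for the MKSDE, $n^{1/3}\operatorname{dist}(\hat m_n,I)$ converges in distribution to an almost surely positive variable.

*Proof.* Conjugation by a diagonal element of $\mathrm{SO}(3)$ preserves $q$, $k$ and the metric. By uniqueness, $m_0$ commutes with all these elements, so it is diagonal. Being close to $I$, it equals $I$.

Next we check transversality. Let $z=(1,1,1)^\top/\sqrt3$ and $Y=2zz^\top-I$. Then $J(Y)$ is proportional to the cross-product matrix $\hat z$.

The field $F(\theta_0;\tilde p)$ is equivariant under conjugation. A half-turn about an axis perpendicular to $z$ commutes with $Y$ and reverses $\hat z$. Thus this field is orthogonal to $\hat z$ at $Y$.

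The function $\varphi$ and its left-invariant derivatives are matrix coefficients of the five-dimensional irreducible representation. By Schur's lemma, the integral operator of $k$ acts on these coefficients as a scalar $\hat k$. Universality gives $\hat k\ne0$. Integration by parts then gives $a(\varphi)=-\hat k\nabla\varphi$. Since $Y\hat z=-\hat z$, we have $\langle\nabla\varphi(Y),\hat z\rangle=8z_1z_2z_3$. Consequently

$$
\langle f(Y),\hat z\rangle=-\lambda\Big(8\hat k\,z_1z_2z_3+\varsigma_0\,\langle b(I;\varphi)(Y),\hat z\rangle\Big).
$$

This vanishes for at most one value of $\varsigma_0$. If $\varsigma_*$ differs from that value and $\varepsilon$ is small, then $q$ is transversal, and Theorem 5 applies.

The MLE of $m$ minimizes $\sum_i\rho(m^{-1}x_i)$. Put $\Psi(m;h)=\int\rho(m^{-1}x)h(x)\,\mu(dx)$. For $\theta=(m,\varsigma_*)$, Pinsker's inequality, Stein's identity, Lemma 1 and (9) below give

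$$
\varsigma_*[\Psi(m;p_*)-\Psi(I;p_*)]=\mathrm{KL}(p_*\|p_\theta)\ge\tfrac12\|p_*-p_\theta\|_{L^1}^2\ge c\|F(\theta;p_*)\|^2\ge c\operatorname{dist}(m,I)^2.
$$

The function $\Psi(\cdot;q-p_*)$ has $C^2$ norm $O(\varepsilon)$, because the $\Lambda_t$ are finite measures. Its gradient at $I$ vanishes by the diagonal symmetry. Hence $\Psi(\cdot;q)$ has a unique nondegenerate minimum at $I$. The loss is Lipschitz in $m$ and $G$ is compact, so the MLE is consistent, with rate $n^{-1/2}$ by [16, Cor. 5.53]. ∎

## VI. Conclusions

For the Riemannian normal family on a compact connected Lie group, the CLT of [1] extends to all nondegenerate densities exactly when the group is simply connected. It holds on $\mathrm{SU}(2)$, for example, and fails on the locally isometric group $\mathrm{SO}(3)$. The failure requires misspecification, though an arbitrarily small amount suffices. When $q$ is unknown, smoothing improves the rate for smooth densities, but no estimator of the KSD-optimal parameter attains $n^{-1/2}$ uniformly over the classes $\mathcal Q^\beta$. We have not treated noncompact groups or kernels that change with $n$.

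## Appendix: Proofs of the theorems

### A. Proof of Theorem 1

*Step 1: facets of the Voronoi cell.* Comparing $H$ with the lattice points $4\pi\alpha/|\alpha|^2$ gives $\mathcal V\subset\mathcal W$. If $G$ is simply connected, then $\mathbb L=\mathbb L_0$. The two convex sets then have equal volume and coincide, so every facet of $\mathcal V$ lies in a singular hyperplane.

Conversely, suppose every facet is singular. Each facet inequality then reads $\alpha\le2\pi j$ with $j\ge1$, so $\mathcal W\subset\mathcal V$. Thus $\mathcal W=\mathcal V$ is bounded, the roots span, and equality of volumes gives $\mathbb L=\mathbb L_0$.

For $H\in\mathcal V$, we have $\exp H\in\mathcal J$ exactly when $H$ is in the relative interior of a facet and on no singular hyperplane. Hence $\mathcal J\neq\emptyset$ exactly when $G$ is not simply connected.

*Step 2: local structure.* Near $y_0\in\mathcal J$, the two shortest logarithms extend to smooth branches $\operatorname{Log}_1$ and $\operatorname{Log}_2$. By compactness, every shortest logarithm of a nearby point belongs to one of these branches. Put

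$$
\phi=\tfrac12|\operatorname{Log}_1|^2-\tfrac12|\operatorname{Log}_2|^2,\qquad J=\operatorname{Log}_1-\operatorname{Log}_2.
$$

The Gauss lemma gives $\nabla\phi=J\ne0$. Locally, $\mathcal C=\mathcal J=\{\phi=0\}$, and $\operatorname{Log}$ equals $\operatorname{Log}_1$ on $\{\phi<0\}$ and $\operatorname{Log}_2$ on $\{\phi>0\}$. In particular, $\mathcal K$ is closed. Since $\operatorname{Ad}_yJ(y)=J(y)$,

$$
\phi(e^{-\delta t}y)=\phi(y)-\delta\langle t,J(y)\rangle+O(\delta^2).\tag{6}
$$

The jump formula for piecewise smooth functions now gives (1).

The squared distance on a compact manifold is semiconcave, so its gradient has bounded variation [15]. Thus each $\Lambda_t$ is finite. Also, $|J|$ is at least the length of a shortest nonzero vector of $\mathbb L$. Applying (1) to a basis of $\mathfrak g$ gives $\sigma(\mathcal J)<\infty$. This proves parts 2 and 3.

*Step 3: volumes of tubes.* If $E\subset G$ is closed and conjugation-invariant, then

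$$
\operatorname{dist}(\exp H,E)=\operatorname{dist}(H,\mathfrak t\cap\exp^{-1}E).
$$

Indeed, a shortest geodesic to $E$ is normal to the conjugacy class of $\exp H$. Its direction therefore lies in the Lie algebra of the centralizer, and an element of the centralizer moves it into $\mathfrak t$.

Let $E_\delta$ denote the closed $\delta$-neighborhood of $E$. By Weyl's formula, the part of $\mathcal V$ within $\delta$ of a hyperplane has mass $O(\delta)$. The mass is $O(\delta^3)$ if the hyperplane is singular. By Step 1, $\mu(\mathcal C_\delta)\le C\delta$ always, and $\mu(\mathcal C_\delta)\le C\delta^3$ if $G$ is simply connected. Moreover,

$$
\mu(\mathcal C_\delta\cap\mathcal K_\eta)\le C\delta\eta\qquad(0<\delta\le\eta\le1).\tag{7}
$$

To see this, note that singular facets contribute $O(\delta^3)$. Let $P$ be the hyperplane of a nonsingular facet. Every point of $\mathfrak t\cap\exp^{-1}\mathcal K$ lies on a singular hyperplane or on two distinct facet hyperplanes of the Voronoi tiling. It therefore lies on a hyperplane $P'\ne P$ from this list, and only finitely many $P'$ matter. The part of $\mathcal V$ within $\delta$ of $P$ and within $\eta$ of $P'$ has volume $O(\delta\eta)$.

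*Step 4: oscillation.* At a conjugate of $H\in\operatorname{int}\mathcal V$, the singular values of $d\exp$ are $1$ and the numbers $|\sin(\alpha(H)/2)/(\alpha(H)/2)|$. Since $\mathcal V\subset\mathcal W$, every root satisfies $\operatorname{dist}(H,\partial\mathcal V)\le C(2\pi-|\alpha(H)|)$. Hence

$$
\|d\operatorname{Log}_y\|\le C/\operatorname{dist}(y,\mathcal C).
$$

The oscillation bound follows from the mean value inequality when $2\delta\le\operatorname{dist}(y,\mathcal C)$, and from boundedness of $\operatorname{Log}$ otherwise.

Summing over dyadic tubes gives $\|\omega_\delta\|_{L^2}^2\le C\delta$. In the simply connected case it gives $\operatorname{dist}(\cdot,\mathcal C)^{-1}\in L^2$, so $\|\omega_\delta\|_{L^2}\le C\delta$. This proves part 1.

*Step 5: the limit (2).* The same dyadic sum and (7) give

$$
\int_{\mathcal K_\eta}\omega_\delta^2\,d\mu\le C(\delta\eta+\delta^2/\eta^2).
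$$

Thus $\mathcal K_\eta$ contributes at most $C\eta$ to the left side of (2) as $\delta\downarrow0$. Its contribution to the right side also vanishes as $\eta\downarrow0$. By a partition of unity, we may therefore assume that $\psi$ is supported either off $\mathcal C$ or in a neighborhood from Step 2.

In the first case the integral is $O(\delta^2)$. In the second case use (6), discarding a set of measure $O(\delta^2)$. The difference of the logarithms is $\pm J(y)+O(\delta)$ when $\phi(y)$ lies between $\delta\langle t,J(y)\rangle$ and $\delta\langle t',J(y)\rangle$. It is $O(\delta)$ otherwise. The coarea formula, with $|\nabla\phi|=|J|$, gives (2). ∎

### B. Proof of Theorem 2

Let $q$ be nondegenerate. Universality gives $b(m;q)\ne0$ for every $m$. The function $M$ extends continuously to $\varsigma=0$, where it equals $\|a(q)\|^2$. This value exceeds $M(\theta_0)$, because $M(m_0,\cdot)$ is strictly convex with its minimum at $\varsigma_0>0$. Compactness now gives

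$$
\|F(\theta;q)\|\ge c\varsigma-C,\qquad M(\theta)-M(\theta_0)\ge c\min\{1,\operatorname{dist}(\theta,\theta_0)^2\}.\tag{8}
$$

By Lemma 1, $b(\cdot;q)\in C^2$ depends continuously on $q\in C^1$. Hence nondegeneracy persists under small perturbations, and $\theta_0$ and $f$ vary continuously. This proves both openness claims.

Suppose $q$ is not transversal. Since $d\ge2$, we can choose distinct points $y_1,\dots,y_{d+3}\in\mathcal J$. For smooth $h$, put

$$
g_i=k_{m_0y_i}J(y_i),\qquad\ell_i(h)=\langle F(\theta_0;h),g_i\rangle=\int h\,\mathcal A_{\theta_0}g_i\,d\mu.
$$

These functionals are linearly independent. Indeed, if $\sum c_i\ell_i=0$, then $g=\sum c_ig_i$ satisfies $\mathcal A_{\theta_0}g=0$ a.e. By (3),

$$
\|g\|^2=\sum_ic_i\langle g(m_0y_i),J(y_i)\rangle=0,
$$

and universality forces every $c_i=0$.

There is therefore a smooth $h$ with $\ell_i(h)\ne0$ for some $i$ that satisfies the $d+2$ linear conditions

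$$
\int h\,d\mu=0,\qquad B^\top F(\theta_0;h)+B(\theta_0;h)^\top f=0.
$$

The gradient of $M(\cdot;q+\lambda h)$ at $\theta_0$ is then $O(\lambda^2)$. By local strong convexity, the minimizer moves by $O(\lambda^2)$. The new witness $f_\lambda$ and location $m_\lambda$ satisfy

$$
\langle f_\lambda(m_\lambda y_i),J(y_i)\rangle=\lambda\ell_i(h)+O(\lambda^2),
$$

which is nonzero for small $\lambda\ne0$. ∎

### C. Proof of Theorem 3

Constants in this proof do not depend on $\varepsilon$. We take $\varepsilon<\frac12\min p_*$.

*Part 1.* Stein's identity gives $F(\theta;p_*)=\int k_x(s_\theta-s_{\theta_*})p_*\,d\mu$. By universality, this vanishes on $G\times[0,\infty)$ only at $\theta_*$.

Put $B_*=B(\theta_*;p_*)$. By (4),

$$
B_*u=\int p_*(m_*y)k_{m_*y}\,\Xi_u(dy),\qquad\Xi_u=-\varsigma_*\Lambda_t-v\operatorname{Log}\cdot\,\mu.
$$

Near $e$, the measure $\Xi_u$ has a smooth density whose value at $e$ is $\varsigma_*t$. So if $\Xi_u$ vanishes near $e$, then $t=0$, and then $v=0$. By universality, $B_*$ is injective. Together with compactness and linear growth in $\varsigma$, this gives

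$$
\|F(\theta;p_*)\|\ge c\operatorname{dist}(\theta,\theta_*)\qquad(\theta\in\Theta).\tag{9}
$$

For $q\in\mathcal Q_\varepsilon$ we have $\|F(\theta;q-p_*)\|\le C\varepsilon(1+\varsigma)$. For small $\varepsilon$, therefore,

$$
\|F(\theta;q)\|\ge c\operatorname{dist}(\theta,\theta_*)-C\varepsilon,\qquad\|F(\theta_*;q)\|\le C\varepsilon.\tag{10}
$$

Hence a minimizer $\theta_0$ exists, and $\operatorname{dist}(\theta_0,\theta_*)$, $\|f\|$ and $\|B-B_*\|$ are all $O(\varepsilon)$.

Lemma 1 gives $F(\theta_0\oplus u;q)=f+Bu+O(|u|^2)$. Since $B^\top f=0$,

$$
M(\theta_0\oplus u)-M(\theta_0)\ge(c|u|-C|u|^2)^2-C\varepsilon|u|^2\ge c'|u|^2
$$

on a ball whose radius does not depend on $\varepsilon$. Outside that ball, quadratic growth follows from (10) when $\varepsilon$ is small.

*Part 2.* Let $q,q'\in\mathcal Q_\varepsilon$ and $h=q'-q$. Mark the objects belonging to $q'$ with primes, and write $\theta_0'=\theta_0\oplus u$ with $|u|\le C\varepsilon$. Put $\zeta=\|h\|_\infty+|u|$. By Lemma 1,

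$$
f'-f=F(\theta_*;h)+B_*u+O(\varepsilon\zeta),\qquad\|B'-B\|\le C\zeta.
$$

Subtracting the two stationarity equations gives $B'^\top(f'-f)+(B'-B)^\top f=0$. Hence $B_*^\top(f'-f)=O(\varepsilon\zeta)$. Since $B_*^\top B_*$ is invertible, we obtain

$$
|u|\le C\|h\|_\infty,\qquad f'-f=\Pi F(\theta_*;h)+O(\varepsilon\|h\|_\infty),
$$

where $\Pi$ is the orthogonal projection onto $(\operatorname{range}B_*)^\perp$.

For fixed $t\in\mathfrak g$, define

$$
E(q)=\int_{\mathcal J}q(m_0y)\,k_{m_0y}J(y)\,\langle t,\nu(y)\rangle\,\sigma(dy),\qquad g=\Pi E(p_*).
$$

Then $\langle\mathbf j(q),t\rangle=\langle f,E(q)\rangle$. Also $\|E(q')-E(q)\|\le C\|h\|_\infty$ and $\|E(q')-E(p_*)\|\le C\varepsilon$. It follows that

$$
\langle\mathbf j(q')-\mathbf j(q),t\rangle=\int h\,\mathcal A_{\theta_*}g\,d\mu+O(\varepsilon\|h\|_\infty).\tag{11}
$$

This proves continuity of $\mathbf j$.

Now take $t=\nu(y_0)$ for some $y_0\in\mathcal J$. Suppose $\mathcal A_{\theta_*}g$ were a.e. constant. Then (3) would give $\|g\|^2=\langle g,E(p_*)\rangle=0$, so $E(p_*)=B_*u_1$ for some $u_1$. By universality,

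$$
J\langle t,\nu\rangle\,\sigma|_{\mathcal J}=\Xi_{u_1}.
$$

The left side vanishes near $e$, which forces $u_1=0$. But the left side is a nonzero measure, a contradiction.

There is thus a smooth $h_0$, independent of $\varepsilon$, with $\int h_0\,d\mu=0$ and $\int h_0\,\mathcal A_{\theta_*}g\,d\mu=1$. For $h=\lambda h_0$, the right side of (11) is $\lambda(1+O(\varepsilon))$. Two distinct densities on such a line cannot both have zero flux. ∎

### D. Proofs of Theorems 4 and 5

Write

$$
\mathbb G_n\psi=\sqrt n\Big(\frac1n\sum_i\frac{q(x_i)}{w(x_i)}\psi(x_i)-\int\psi q\,d\mu\Big).
$$

This is the ordinary empirical process applied to $(q/w)\psi$, and $q/w$ is bounded. All suprema below are universally measurable. We use four published results, in which $N_{[\,]}$ is the $L^2$ bracketing number.

- **(T1)** [17, Thm. 2.14.2]. If a class has an envelope of $L^2$ norm at most $D$, then $\mathbb E\sup|\mathbb G_n\psi|\le C\int_0^D\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta$.
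- **(T2)** [16, Thm. 19.28]. Let the classes $\{\psi_{n,u}\}$ be indexed by a compact set and be $L^2$-equicontinuous in $u$. Suppose their envelopes are bounded in $L^2$ and satisfy the Lindeberg condition. Suppose their bracketing integrals over $[0,\eta]$ tend to zero with $\eta$, uniformly in $n$. If the covariances converge, then $\mathbb G_n\psi_{n,u}$ converges weakly in the supremum norm to a tight Gaussian process.
- **(T3)** [17, Thm. 3.2.2]. Suppose processes converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique minimizer. Then any tight sequence of $o_P(1)$-minimizers converges in distribution to that minimizer.
- **(T4)** [5, Lem. 2.6]. Consider a continuous Gaussian process on a $\sigma$-compact metric space whose increments between distinct points have positive variance. Almost surely, it has at most one minimizer.

**Lemma 2.** Let $S:G\to\mathfrak g$ be bounded and Borel, and let $\kappa'\in\{1/2,1\}$. Suppose that $|S(y')-S(y)|\le\Omega_\delta(y)$ whenever $\operatorname{dist}(y,y')\le\delta$, where $\|\Omega_\delta\|_{L^2}\le D\delta^{\kappa'}$ for all $\delta>0$. Then, for each fixed $m'$,

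$$
\mathbb E\sup_{\operatorname{dist}(m,m')\le\delta}\big\|\mathbb G_n\big[k_x\big(S(m^{-1}x)-S(m'^{-1}x)\big)\big]\big\|\le CD\delta^{\kappa'}.
$$

*Proof.* Fix a continuous $g:G\to\mathfrak g$ and consider the scalar functions $\langle g(x),S(m^{-1}x)-S(m'^{-1}x)\rangle$. They have an envelope of norm at most $C\|g\|_\infty D\delta^{\kappa'}$. For $\eta\le1$, an $\eta\delta$-net of the ball gives $C\eta^{-d}$ brackets of size $C\|g\|_\infty D(\eta\delta)^{\kappa'}$. By (T1), the expected supremum of the empirical process is at most $C\|g\|_\infty D\delta^{\kappa'}$.

Now let $\xi$ be a centered Gaussian field, independent of the data, with $d$ independent components of covariance $k$. Since $x\mapsto k_x$ is Lipschitz, Dudley's bound shows that $\xi$ is continuous and $\mathbb E\|\xi\|_\infty<\infty$. For every finite $\mathfrak g$-valued measure $\lambda$,

$$
\Big\|\int k_x\,\lambda(dx)\Big\|=\sqrt{\pi/2}\;\mathbb E_\xi\Big|\int\langle\xi,d\lambda\rangle\Big|.
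$$

Move the supremum inside $\mathbb E_\xi$ and apply the scalar bound with $g=\xi$. ∎

Write $F(\theta)=F(\theta;q)$, $R=F_n-F$ and $R_0=R(\theta_0)$. Theorem 1, Lemma 2 and the variance bound at a single parameter give

$$
\mathbb E\sup_\theta\frac{\|R(\theta)\|}{1+\varsigma}\le Ce_n,\qquad
\mathbb E\sup_{\operatorname{dist}(\theta,\theta_0)\le\delta}\|R(\theta)-R_0\|\le Ce_n\delta^{\kappa'}\quad(\delta\le1),\tag{12}
$$

with $e_n=n^{-1/2}$ and $\kappa'=\kappa$.

**Lemma 3.** Suppose (8) holds. Let $F_n$ be any random map satisfying $\|F_n(\theta)\|\le C(1+\varsigma)$ and (12), with $n^{-1/2}\le e_n\to0$ and $\kappa'\in\{1/2,1\}$. Then every $n^{-2}$-minimizer $\hat\theta_n$ of $M_n=\|F_n\|^2$ satisfies

$$
\operatorname{dist}(\hat\theta_n,\theta_0)=O_P(\delta_n),\qquad\delta_n=e_n^{1/(2-\kappa')}.
$$

The conclusion is uniform over any subset of $\mathcal Q_\varepsilon$ on which the hypotheses hold with common constants.

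*Proof.* Let $\Delta_n=\sup_\theta\|R(\theta)\|/(1+\varsigma)$. Near-minimality gives

$$
\|F(\hat\theta_n)\|\le\|f\|+(2+\hat\varsigma_n+\varsigma_0)\Delta_n+n^{-1}.\tag{13}
$$

By (8), $\hat\varsigma_n$ is bounded with probability tending to one, and $\hat\theta_n$ is consistent. Expanding the squares gives

$$
(M_n-M)(\theta)-(M_n-M)(\theta_0)=2\langle f,R-R_0\rangle+2\langle F-f,R\rangle+\langle R+R_0,R-R_0\rangle,\tag{14}
$$

where $F$ and $R$ are evaluated at $\theta$. Near $\theta_0$, the map $R$ is bounded and $F$ is Lipschitz. By (12), the expected supremum of the absolute value of (14) over a $\delta$-ball is at most $Ce_n\delta^{\kappa'}$.

Markov's inequality and (8) now give, for $j\ge0$ and large $n$,

$$
\mathbb P\big\{2^j\delta_n<\operatorname{dist}(\hat\theta_n,\theta_0)\le\min(1,2^{j+1}\delta_n)\big\}\le C2^{-j(2-\kappa')}.
$$

Sum over large $j$. ∎

*The local process.* Let $q$ be nondegenerate, let $\delta_n=n^{-1/(4-2\kappa)}$, and put

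$$
\psi_{n,u}(x)=\delta_n^{-\kappa}\langle f(x),s_{\theta_0\oplus\delta_nu}(x)-s_{\theta_0}(x)\rangle.
$$

For bounded $u$ and $\theta=\theta_0\oplus\delta_nu$, the bounds (12) give $\|R-R_0\|=O_P(\delta_n^2)$ and $\|R\|=O_P(n^{-1/2})$. Also $F-f=\delta_nBu+O(\delta_n^2)$. So (14) yields, uniformly on compact sets,

$$
\frac{M_n(\theta_0\oplus\delta_nu)-M_n(\theta_0)}{\delta_n^2}=u^\top\Gamma u+2\mathbb G_n\psi_{n,u}+\frac2{\delta_n}\langle Bu,R_0\rangle+o_P(1).\tag{15}
$$

We check the hypotheses of (T2) on $\{|u|\le T\}$. If $|u-u'|\le\eta$ and $m'=m_0e^{\delta_nt'}$, then

$$
|\psi_{n,u}(x)-\psi_{n,u'}(x)|\le C\delta_n^{-\kappa}\big(\omega_{\eta\delta_n}(m'^{-1}x)+\eta\delta_n\big).
$$

The right side has $L^2$ norm at most $C\eta^\kappa$. This gives equicontinuity and polynomial bracketing numbers, uniformly in $n$.

Taking $u'=0$ and $\eta=T$ gives envelopes bounded in $L^2$. For $\kappa=1/2$ they are at most $Cn^{1/6}$. For $\kappa=1$ they are dominated by $C/\operatorname{dist}(m_0^{-1}x,\mathcal C)\in L^2$. The Lindeberg condition holds in both cases. It remains to identify the covariances.

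*Proof of Theorem 4.* Let $G$ be simply connected, so $\delta_n=n^{-1/2}$. By dominated convergence, $\psi_{n,u}\to\langle f,\dot su\rangle$ in $L^2$. Together with the tightness from (T2), this gives $\mathbb G_n\psi_{n,u}=\mathbb G_n\langle f,\dot su\rangle+o_P(1)$ uniformly on compact sets. Hence (15) converges to $u^\top\Gamma u+2u^\top Z$, where $Z\sim\mathcal N(0,\Sigma)$. Lemma 3 and (T3) finish this case.

Now let $q=p_{\theta_0}$ on any $G$. Then $f=0$. By (9) and (13), $\operatorname{dist}(\hat\theta_n,\theta_0)=O_P(n^{-1/2})$. By (12), uniformly on compact sets,

$$
nM_n(\theta_0\oplus n^{-1/2}u)=\|Bu+\sqrt nR_0\|^2+o_P(1).
$$

Appendix C shows that $B$ is injective, and $\sqrt nB^\top R_0\to\mathcal N(0,\Sigma)$ in distribution. Subtract the value at $u=0$ and apply (T3). ∎

*Proof of Theorem 5.* Here $\delta_n=n^{-1/3}$, so the third term on the right of (15) is $O_P(n^{-1/6})$. The means satisfy

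$$
\int\psi_{n,u}\,q\,d\mu=\delta_n^{-1/2}\langle f,F(\theta_0\oplus\delta_nu)-f\rangle\to0.
$$

The variation in $\varsigma$ contributes only $O(\delta_n^{1/2})$ to $\psi_{n,u}$ in the supremum norm. By (2), the variance of $\mathbb G_n(\psi_{n,u}-\psi_{n,u'})$ therefore tends to $\gamma(t-t')$. Since $\psi_{n,0}=0$, all covariances converge. By (T2), the process (15) converges to

$$
\mathbb Y(u)=u^\top\Gamma u+2W(t).
$$

The field $W$ is self-similar with index $1/2$, so $\mathbb E\sup_{|t|\le2^j}|W(t)|\le C2^{j/2}$. By the Borel–Cantelli lemma, $\mathbb Y(u)\to\infty$ almost surely as $|u|\to\infty$. A minimizer therefore exists.

For uniqueness, note that $W$ is constant along the subspace $\{(t,v):\gamma(t)=0\}$. On each coset of this subspace, the strictly convex quadratic has a unique minimizer. Apply (T4) on the quotient. Lemma 3 and (T3) now give the convergence to $U$.

Suppose $q$ is transversal, and choose $t$ with $\gamma(t)>0$. The process $\lambda\mapsto W(\lambda t)$ is a nonzero multiple of two-sided Brownian motion, so $\inf\mathbb Y<0$ almost surely. Since $\mathbb Y(0,v)\ge0$, the $\mathfrak g$-component of $U$ is almost surely nonzero.

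Finally, self-similarity and Gaussian concentration give, for $r\ge1$,

$$
\mathbb P\{|U|>r\}\le\sum_{j\ge0}\mathbb P\Big\{\sup_{|t|\le1}|W(t)|\ge c(2^jr)^{3/2}\Big\}\le Ce^{-cr^3}.
$$

A Gaussian vector with such tails is constant. But $U$ is symmetric in law and almost surely nonzero, so it is not Gaussian. ∎

### E. Proof of Theorem 6

*Lower bound.* By Theorem 3 there is a smooth transversal $q\in\mathcal Q_\varepsilon$. For $\beta\ge2$, we require $A\ge\|q\|_{C^\beta}+1$.

Choose $y_0\in\mathcal J$ with $\langle f(m_0y_0),J(y_0)\rangle\ne0$, and put $t=\nu(y_0)$. Take coordinates $(z,z_d)$ on a small neighborhood of $y_0$ in which $\mathcal C=\mathcal J=\{z_d=0\}$. We may assume that $\langle f(m_0y),J(y)\rangle\langle t,\nu(y)\rangle$ has a fixed nonzero sign on this piece of $\mathcal J$.

Let $\varrho$ be the density of $\mu$ in these coordinates, and let $\psi(z)\ge0$ be a nonzero smooth bump function. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $\int\chi=0$. With $\delta=n^{-1/(2\beta+1)}$, define

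$$
h(m_0y)=\lambda\,\delta^\beta\,\psi(z)\,\chi(z_d/\delta)/\varrho(y).
$$

Then

$$
\int h\,d\mu=0,\qquad\|h\|_{C^\beta}\le C\lambda,\qquad\|h\|_{L^1}\le C\lambda\delta^{\beta+1},\qquad\|h\|_{L^2}^2\le C\lambda^2/n.
$$

For a small fixed $\lambda>0$, both $q$ and $q'=q+h$ lie in $\mathcal Q^\beta$. The Kullback–Leibler divergence between their $n$-fold products is at most $n\int h^2/q\,d\mu\le C\lambda^2$. We may thus assume that the total variation distance between the products is at most $1/2$.

By $B^\top f=0$, (1) and Lemma 1, half the derivative of $M(\cdot;q')$ at $\theta_0$ in direction $(t,0)$ equals

$$
\big\langle f+F(\theta_0;h),(B+B(\theta_0;h))(t,0)\big\rangle
=-\varsigma_0\int_{\mathcal J}h(m_0y)\langle f(m_0y),J\rangle\langle t,\nu\rangle\,d\sigma+O(\delta^{\beta+1}).
$$

For large $n$, its absolute value is at least $c\delta^\beta$. The gradient of $M(\cdot;q')$ vanishes at $\theta_0'=\theta_0(q')$ and is locally Lipschitz, uniformly in $n$. Hence $\operatorname{dist}(\theta_0',\theta_0)\ge c\delta^\beta$.

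To pass to the location parameter, use $\varsigma_0=\langle a(q),b(m_0;q)\rangle/\|b(m_0;q)\|^2$ and the same formula for $q'$. They give

$$
|\varsigma_0'-\varsigma_0|\le C\big(\operatorname{dist}(m_0',m_0)+\delta^{\beta+1}\big).
$$

Therefore $\operatorname{dist}(m_0',m_0)\ge2c\,r_n$ for some $c>0$.

The events $\{\operatorname{dist}(\tilde m_n,m_0)<cr_n\}$ and $\{\operatorname{dist}(\tilde m_n,m_0')<cr_n\}$ are disjoint. Their probabilities, under $q$ and $q'$ respectively, sum to at most $3/2$. One of the two error probabilities is thus at least $1/4$.

*Upper bound.* Theorem 3 gives (8) uniformly on $\mathcal Q_\varepsilon$. With $w=q$, the constants in Lemma 2 are uniform as well. For $\beta=1$, apply Lemma 3 with $e_n=n^{-1/2}$ and $\kappa'=1/2$.

Let $\beta\ge2$. Smoothing replaces $b(m)=b(m;q)$ by

$$
b^\eta(m)=\int K(z)\,b(me^{\eta z})\,dz.
$$

Lemma 1, Taylor's formula and the moment conditions give $\|b^\eta-b\|_{C^1}\le C\eta^\beta$.

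Now let $\operatorname{dist}(y,y')\le\delta$. If $\delta\ge\eta$, comparing both values with $\operatorname{Log}y$ gives

$$
|\operatorname{Log}^\eta y'-\operatorname{Log}^\eta y|\le C\omega_{2\delta}(y).
$$

If $\delta<\eta$, write

$$
\operatorname{Log}^\eta y'-\operatorname{Log}y=\int K_\eta(y',x)(\operatorname{Log}x-\operatorname{Log}y)\,\mu(dx).
$$

Here $K_\eta$ is supported on $\operatorname{dist}(y',x)\le\eta$ and has gradient $O(\eta^{-d-1})$ in $y'$. Hence

$$
|\operatorname{Log}^\eta y'-\operatorname{Log}^\eta y|\le C(\delta/\eta)\,\omega_{2\eta}(y).
$$

In both cases the bound has $L^2$ norm at most $C\eta^{-1/2}\delta$. Lemma 2 therefore applies to $S=\operatorname{Log}^\eta$ with $\kappa'=1$ and $D=C\eta^{-1/2}$.

Adding the bias, the difference between the smoothed empirical map and $F$ satisfies (12) with

$$
\kappa'=1,\qquad e_n=\eta^\beta+(n\eta)^{-1/2}=2r_n.
$$

Lemma 3 completes the proof. ∎
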